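# THE EFFICIENCY OF LEAST SQUARES IN NEARLY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose a linear regression function is contaminated by an unknown function bounded in absolute value, and the design and a linear estimator are chosen to minimize the maximum mean square error. Li and Notz showed that least squares is the optimal estimator on cubes and simplices. We determine how much can be lost by insisting on least squares when the design space is arbitrary. With its best design, ordinary least squares has at most 1.9523… times the minimax linear risk, in every dimension. For weighted least squares the factor is $(1+\sqrt{1+\pi/2})^2/4=1.694\ldots$. When the variance is negligible, both factors drop to $(1+\sqrt{\pi/2})^2/4=1.269\ldots$. All three constants are best possible, even for convex polytopes.

**Key Words:** Robust designs, least squares estimates, minimax linear estimates, bounded contamination, little Grothendieck theorem, random polytopes.

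**AMS Subject Classifications:** Primary 62K05, 62J05; Secondary 62G35, 60B20.

## 1. Introduction.

Suppose we observe
$$Y(x_m)=\beta'f(x_m)+g(x_m)+e_m,\qquad m=1,\dots,n, \tag{1.1}$$
at points of our choice in a compact set $X\subset R^k$. Here $f(x)=(1,x')'$, the errors are centered and uncorrelated with common variance $\sigma^2$, and $g$ is an unknown departure from linearity. It has been understood since Box and Draper (1959) that the bias due to $g$ should influence the design. It is less clear whether it should also influence the estimator.

Huber (1975) kept least squares and optimized the design against an $L_2$ ball of departures. Marcus and Sacks (1976) bounded $g$ pointwise and optimized over linear estimators as well. Li and Notz (1980) did this in several variables under a constant bound $|g|\le c$. They proved that only the extreme points of $X$ are needed. On cubes and simplices they found that the extra freedom in the estimator brings no gain. Tang (1993) gave optimality conditions for estimating a linear functional under such uniform departures.

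More recently Wiens (2025) compared ordinary with generalized least squares for $L_2$ departures on a finite design space. He showed that ordinary least squares is minimax in that class when the design is uniform on its support, and that it can fail to be so otherwise. In his numerical examples little is lost once the design is optimized.

In this paper we ask how far the conclusion of Li and Notz can fail on a general design space. Let $R_{\rm lin}$, $R_{\rm wls}$ and $R_{\rm ols}$ be the minimax risks in their problem for linear, weighted least squares and ordinary least squares estimators. The design is optimized in each case. We prove that
$$\sup\frac{R_{\rm ols}}{R_{\rm lin}}=\kappa_2,\qquad \sup\frac{R_{\rm wls}}{R_{\rm lin}}=\kappa_1,\qquad \sup\ \lim_{\sigma^2/n\to0}\frac{R_{\rm ols}}{R_{\rm lin}}=\kappa_0, \tag{1.2}$$
where the suprema are over all problems in all dimensions. Here
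$$\kappa_0=\tfrac14\big(1+\sqrt{\pi/2}\big)^2,\qquad \kappa_1=\tfrac14\big(1+\sqrt{1+\pi/2}\big)^2,$$
and $\kappa_2=1.9523\ldots$ is the unique root greater than 1 of
$$(2\sqrt\kappa-1)^2(1-1/\kappa)=\pi/2. \tag{1.3}$$
Thus least squares need not be minimax, but a suitable design always makes it more than 51% efficient. We know of no earlier comparison of these risks that covers all design spaces.

The upper bounds are proved in Section 2. They combine the little Grothendieck theorem (see Pisier (2012)) with the reflection argument behind Buzano's inequality (see Fujii and Kubo (1993)).

Most of the work is in the lower bounds, where every design and every system of weights must be controlled. This includes designs with interior points and weights of widely different sizes. Section 3 shows that on certain random polytopes, the bounds we need depend on the weights only through a single number in $[0,1]$. We use the leave-one-out method of random matrix theory (Bai and Silverstein (2010)) and concentration of normalized traces in the manner of Guionnet and Zeitouni (2000). Section 4 completes the proof of (1.2).

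Section 5 contains some complements. In particular, no finite constant exists for ordinary least squares if the bound on $|g|$ may vary over $X$.

## 2. General results.

Primes denote transposes and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\le$ is the Loewner order. We write $z$ for a standard normal variable and put
$$\gamma=E|z|=\sqrt{2/\pi},\qquad \rho=\sigma^2/n.$$

Let $X$ be compact with positive Lebesgue measure. In (1.1), $\beta\in R^{k+1}$ is arbitrary, and $g$ is any measurable function with $|g|\le c$ and $\int_X gf\,dx=0$, where $c>0$. The integral condition does not restrict the values of $g$ on a finite set. The loss is $|\Theta(\hat\beta-\beta)|^2$, where $\Theta={\rm diag}(\theta_0,\dots,\theta_k)$ has positive diagonal entries.

As in Li and Notz, a *design* is a probability measure $\xi$ on $X$ with finite support, and the mean $\bar Y(x)$ of the observations at $x$ is assigned variance $\rho/\xi(x)$. A linear estimate $\hat\beta=\sum_x a(x)\bar Y(x)$ has bounded risk exactly when
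$$\sum_x a(x)f(x)'=I. \tag{2.1}$$
By an *estimator* we mean a finitely supported function $a:X\to R^{k+1}$ satisfying (2.1). Define
$$B(a)=\max_{|g|\le1}\Big|\sum_x\Theta a(x)g(x)\Big|=\max_{|u|=1}\sum_x|u'\Theta a(x)|,\qquad V(a)=\sum_x|\Theta a(x)|.$$
The maximum risk of $a$ under $\xi$ is
$$c^2B(a)^2+\rho\sum_x|\Theta a(x)|^2/\xi(x).$$
By Cauchy–Schwarz, the minimum of the last sum over $\xi$ is $V(a)^2$.

A *weighting* is a finite positive measure $w$ on $X$ with finite support such that $M(w)=\sum w(x)f(x)f(x)'$ is nonsingular. Its least squares estimator is
$$a_w(x)=w(x)M(w)^{-1}f(x).$$
Ordinary least squares takes $w=\xi$, while weighted least squares may choose $w$ and $\xi$ separately. Hence
$$\begin{aligned}
R_{\rm lin}&=\inf_a\ [c^2B(a)^2+\rho V(a)^2],\\
R_{\rm wls}&=\inf_w\ [c^2B(a_w)^2+\rho V(a_w)^2],\\
R_{\rm ols}&=\inf_\xi\ [c^2B(a_\xi)^2+\rho\,{\rm tr}\,\Theta^2M(\xi)^{-1}],
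\end{aligned} \tag{2.2}$$
and $R_{\rm lin}\le R_{\rm wls}\le R_{\rm ols}$.

We also use (2.2) for $\rho=0$, where $R_{\rm wls}=R_{\rm ols}$. Each risk is an infimum of increasing affine functions of $\rho$, so its value at $0$ is its limit as $\rho\downarrow0$. Taking $g$ constant on the support of $a$ shows that $R_{\rm lin}\ge c^2\theta_0^2>0$.

**THEOREM 2.1.** Let $a$ be an estimator with support $T$, and let $0<t<1$. There is a design $\xi$ with support $T$ such that

(i) $B(a_\xi)\le\frac12\Big(1+\dfrac1{\gamma\sqrt t}\Big)B(a)$,

(ii) $V(a_\xi)\le\frac12\Big(1+\dfrac1{\sqrt{1-t}}\Big)V(a)$,

(iii) ${\rm tr}\,\Theta^2M(\xi)^{-1}\le V(a)^2/(1-t)$.

*Proof.* Put $m=\Theta a$. We need the following form of the little Grothendieck theorem, whose standard proof we include.

**LEMMA 2.1.** There is a probability measure $\nu$ with support $T$ such that
$$\sum_{x\in T}(u'm(x))^2/\nu(x)\le B(a)^2/\gamma^2\quad\text{for every unit vector }u.$$

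*Proof.* Let $A$ range over the nonnegative definite matrices of trace 1, and let $\nu$ range over the strictly positive probability measures on $T$. By the minimax theorem and Cauchy–Schwarz,
$$\inf_\nu\max_A\sum_x\frac{m(x)'Am(x)}{\nu(x)}=\max_A\Big(\sum_x\sqrt{m(x)'Am(x)}\Big)^2.$$
If $\zeta$ is $N(0,A)$, the sum on the right is
$$\gamma^{-1}E\sum_x|\zeta'm(x)|\le\gamma^{-1}B(a)E|\zeta|\le B(a)/\gamma.$$
The infimum is attained, because the maximum over $A$ tends to infinity when any $\nu(x)$ tends to 0. This proves the lemma.

Now set
$$\xi(x)=t\nu(x)+(1-t)|m(x)|/V(a),\qquad h(x)=m(x)/\xi(x).$$
For unit vectors $u$ we have
$$\int(u'h)^2d\xi\le\frac{B(a)^2}{\gamma^2t},\qquad \int|h|^2d\xi\le\frac{V(a)^2}{1-t}. \tag{2.3}$$
Let $P$ be the orthogonal projection of $L_2(\xi)$ onto the span of the coordinates of $f$. It acts on vector functions coordinatewise. By (2.1), $M(\xi)$ is nonsingular and $\int hf'd\xi=\Theta$. Thus
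$$Ph=\Theta M(\xi)^{-1}f,\qquad \Theta a_\xi(x)=\xi(x)\,Ph(x).$$
Since ${\rm tr}\,\Theta^2M(\xi)^{-1}=\int|Ph|^2d\xi\le\int|h|^2d\xi$, we get (iii).

The reflection $2P-I$ is an isometry of $L_2(\xi)$, and $2Py=y+(2P-I)y$. So for any scalar or vector function $y$,
$$2\int|Py|\,d\xi\le\int|y|\,d\xi+\Big(\int|y|^2d\xi\Big)^{1/2}.$$
By (2.3), the choice $y=u'h$ gives (i) and the choice $y=h$ gives (ii). ∎

For $t=1-1/\kappa_2$, equation (1.3) says that the factor in (i) is $\sqrt{\kappa_2}$, while the factor in (iii) is $\kappa_2$. For $t=\pi/(\pi+2)$, the factors in (i) and (ii) are both $\sqrt{\kappa_1}$. As $t\to1$, the factor in (i) tends to $\sqrt{\kappa_0}$. This gives our upper bounds.

**THEOREM 2.2.** In every problem, $R_{\rm ols}\le\kappa_2R_{\rm lin}$ and $R_{\rm wls}\le\kappa_1R_{\rm lin}$. If $\rho=0$, then $R_{\rm ols}\le\kappa_0R_{\rm lin}$.

## 3. Results for random polytopes.

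We use the following standard facts, for which see Vershynin (2018).

- A $p\times q$ matrix with independent, centered, uniformly subgaussian entries has norm $O(\sqrt p+\sqrt q)$, with probability tending to 1 as $p+q\to\infty$.
- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $y$ with probability at most $2\exp(-c_0y^2/L^2)$, where $c_0>0$ is absolute.

Split $\{1,\dots,2N\}$ into sets $I_1,I_2$ of size $N$, and split $\{1,\dots,k\}$ into sets $J_1,J_2$. Throughout this section $k\to\infty$, while $N/k$, $|J_1|/k$ and $|J_2|/k$ are fixed and positive. "With high probability" means with probability tending to 1.

For $r,s\in\{1,2\}$ fix odd Lipschitz functions $\psi_{rs}\not\equiv0$ and $\chi_r$, with $|\chi_r|\le1$. Put
$$v_{rs}=E\psi_{rs}(z)^2>0,\qquad \tau_{rs}=E\psi_{rs}(z)\chi_r(z),$$
$$v_s(t)=tv_{1s}+(1-t)v_{2s},\qquad \tau_s(t)=t\tau_{1s}+(1-t)\tau_{2s}.$$
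Let $Z$ be a $2N\times k$ matrix of independent standard normal variables. Define $2N\times(k+1)$ matrices $F$ and $S$ by $F_{i0}=1$, $S_{i0}=0$ and
$$F_{ij}=\psi_{rs}(Z_{ij}),\qquad S_{ij}=\chi_r(Z_{ij})\qquad(i\in I_r,\ j\in J_s).$$
For a suitable constant $C_0$, the event $\Omega=\{\|F\|,\|S\|\le C_0\sqrt k\}$ has high probability.

Write the rows of $F$ as $f(x_i)'$, and let $X$ be the convex hull of $x_1,\dots,x_{2N}$. For each $x\in X$ fix a probability vector $p(x)\in R^{2N}$ with $f(x)=F'p(x)$. The functions $g_j(x)=(S'p(x))_j$ are bounded by 1 and will serve as contaminations. For a matrix $A$ and an estimator $a$, put
$${\rm av}_sA=\frac1{|J_s|}\sum_{j\in J_s}A_{jj},\qquad T_s(a)=\frac1{|J_s|}\sum_{j\in J_s}\sum_xa_j(x)g_j(x).$$

We first study a regularized form of least squares. For a $2N\times2N$ matrix $W\ge0$ define
$$H(W)=(I+F'WF)^{-1},$$
$$Q(W)=W-WFH(W)F'W=W^{1/2}(I+W^{1/2}FF'W^{1/2})^{-1}W^{1/2}.$$
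Then $0\le Q\le W$ and $H=I-F'QF$. Let $q_r=\sum_{i\in I_r}Q_{ii}$, and put
$$\Delta(W)=\sum_{s=1}^2\left(\Big|{\rm av}_sH-\frac1{1+q_1v_{1s}+q_2v_{2s}}\Big|+\Big|{\rm av}_s(F'QS)-\frac{q_1\tau_{1s}+q_2\tau_{2s}}{1+q_1v_{1s}+q_2v_{2s}}\Big|\right).$$

**LEMMA 3.1.** Fix $\epsilon,C_1>0$. Let $\mathcal W$ consist of the matrices $W^*(I+\epsilon kW^*)^{-1}$, where $W^*$ is nonnegative definite and has nonnegative entries with sum at most $C_1$. Then $\sup_{W\in\mathcal W}\Delta(W)\to0$ in probability.

*Proof.* Constants in this proof may depend on $\epsilon$ and $C_1$. Every $W\in\mathcal W$ has $\|W\|\le1/(\epsilon k)$, so $q_1$ and $q_2$ are bounded.

*Step 1: a fixed $W$.* Let $j\in J_s$, and let $F_j,S_j$ be the $j$-th columns of $F,S$. Define $Q_j$ as $Q$, but with $F_j$ replaced by 0. The Sherman–Morrison formula gives
$$Q=Q_j-\frac{Q_jF_jF_j'Q_j}{1+F_j'Q_jF_j}.$$
Therefore
$$H_{jj}=\frac1{1+F_j'Q_jF_j},\qquad (F'QS)_{jj}=\frac{F_j'Q_jS_j}{1+F_j'Q_jF_j}. \tag{3.1}$$
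The matrix $Q_j-Q$ has rank at most one and lies between $0$ and $W$, so its trace is $O(1/k)$. The pairs $(F_{ij},S_{ij})$, $1\le i\le 2N$, are centered, independent of each other and of $Q_j$, and have bounded fourth moments. Given $Q_j$, the forms $F_j'Q_jF_j$ and $F_j'Q_jS_j$ thus have means
$$\sum_rq_rv_{rs}+O(1/k)\qquad\text{and}\qquad\sum_rq_r\tau_{rs}+O(1/k),$$
and variances $O(\|Q_j\|_2^2)=O(1/k)$. The denominators in (3.1) are at least 1. It follows that $E\Delta(W)=O(k^{-1/2})$, uniformly in $W$.

*Step 2: concentration.* On $\Omega$, the three matrices $F/\sqrt k$, $S/\sqrt k$ and $kW$ have bounded operator norms. Also $\|H\|\le1$. By the identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$, the matrices $H$, $kQ$ and $F'QS$ are $O(1)$-Lipschitz functions of these three in the Hilbert–Schmidt norm. A partial trace divided by $k$ is $O(k^{-1/2})$-Lipschitz. So on $\Omega$, the function $\Delta$ is $O(1/k)$-Lipschitz in $Z$ and $O(\sqrt k)$-Lipschitz in $W$.

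Fix $W$ and $\eta>0$. Extend $Z\mapsto\Delta(W)$ from $\Omega$ to all $Z$ with the same Lipschitz constant. By Step 1, the extension has median at most $\eta$ for large $k$. Gaussian concentration gives
$$\Pr(\Omega\cap\{\Delta(W)>2\eta\})\le2e^{-c_1k^2}, \tag{3.2}$$
with $c_1>0$ independent of $W$ and $k$.

*Step 3: a net.* Classify the matrices $W^*$ by rounding their entries down to multiples of $k^{-3/2}$. There are at most $(4N^2+1)^{C_1k^{3/2}}=e^{o(k^2)}$ classes. Two members of one class satisfy $\|W_1^*-W_2^*\|_2^2\le2C_1k^{-3/2}$. Their images in $\mathcal W$ differ by
$$(I+\epsilon kW_1^*)^{-1}(W_1^*-W_2^*)(I+\epsilon kW_2^*)^{-1}.$$
On $\Omega$, the corresponding values of $\Delta$ therefore differ by $O(k^{-1/4})$. Apply (3.2) to one member of each class and sum the probabilities. ∎

The next lemma removes the regularization. Let $B_I$ denote $B$ computed with $\Theta=I$.

**LEMMA 3.2.** Fix $K,\eta>0$. With high probability the following holds. For every weighting $w$ on $X$ with $B_I(a_w)\le K$, there is a $t\in[0,1]$ such that, for $s=1,2$,
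$$\Big|T_s(a_w)-\frac{\tau_s(t)}{v_s(t)}\Big|\le\eta,\qquad w(X)\,{\rm av}_sM(w)^{-1}\ge\frac1{v_s(t)}-\eta.$$

*Proof.* Fix a small $\delta>0$, and put $\epsilon=\delta^2$ and $C_1=2K/\epsilon$. We work on the event that $\Omega$ holds and $\sup_{\mathcal W}\Delta\le\epsilon$, and we take $k\ge1/\epsilon$. Constants in $O(\cdot)$ are now independent of $\delta$, $k$ and $w$.

Write $a=a_w$ and $M=M(w)$, and set
$$W=\sum w(x)p(x)p(x)',\qquad D=\sum a(x)p(x)'.$$
Then $M=F'WF$, $DF=I$ and $T_s(a)={\rm av}_s(DS)$. The hypothesis implies
$$\sum|a(x)|\le2K\sqrt k,\qquad \|D\|_2\le K,\qquad \|DS\|_2\le K\sqrt k. \tag{3.3}$$
For the first bound, average $\sum|u'a(x)|\le K|u|$ over standard Gaussian $u$. For the others, note that $|Dy|\le K$ for all $y\in[-1,1]^{2N}$, because $|p(x)'y|\le1$. Take $y$ to be a vector of random signs, or a column of $S$.

*Step 1: adding a ridge.* Neither conclusion changes if $w$ is multiplied by a positive constant. Choose that constant so that $H=H(W)=(I+M)^{-1}$ has trace $\delta k$. Put
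$$a^\circ(x)=(I-H)a(x)=w(x)Hf(x),\qquad D^\circ=(I-H)D.$$
Since $\|H\|_2^2\le\delta k$, (3.3) gives
$$|T_s(a)-{\rm av}_s(D^\circ S)|\le\|H\|_2\|DS\|_2/|J_s|=O(\sqrt\delta). \tag{3.4}$$
We also have
$$\|I-D^\circ F\|_2^2+\sum|a^\circ(x)|^2/w(x)={\rm tr}\,H^2+{\rm tr}\,HMH={\rm tr}\,H. \tag{3.5}$$

*Step 2: capping the weights.* On the support of $w$ we have $a(x)\ne0$. Define $w^*$ there by
$$\frac1{w^*(x)}=\frac1{w(x)}+\frac{\epsilon\sqrt k}{|a(x)|}.$$
Put $W^*=\sum w^*(x)p(x)p(x)'$ and $\tilde W=W^*(I+\epsilon kW^*)^{-1}$. By (3.3), the entries of $W^*$ sum to $w^*(X)\le C_1$. Hence $\tilde W\in\mathcal W$. Also $\tilde W\le W^*\le W$. Write $\tilde H=H(\tilde W)$ and $\tilde Q=Q(\tilde W)$, so that $\tilde H\ge H$.

The rows of $D^\circ$ lie in the common range of $W^*$ and $\tilde W$. On that range $\tilde W^+=W^{*+}+\epsilon kI$, where $+$ denotes the Moore–Penrose inverse. Moreover
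$${\rm tr}\,D^\circ W^{*+}D^{\circ\prime}\le\sum|a^\circ(x)|^2/w^*(x).$$
To see this, let $L$ have columns $\sqrt{w^*(x)}\,p(x)$ and let $A$ have columns $a^\circ(x)/\sqrt{w^*(x)}$. Then $W^*=LL'$ and $D^\circ=AL'$, and $L'(LL')^+L$ is an orthogonal projection.

Using (3.3), (3.5) and $\|I-H\|\le1$, we conclude that
$$\|I-D^\circ F\|_2^2+{\rm tr}\,D^\circ\tilde W^+D^{\circ\prime}\le{\rm tr}\,H+(2K+K^2)\epsilon k. \tag{3.6}$$

*Step 3: comparison.* Put
$$\Gamma=\tilde W^{1/2}F,\qquad C=D^\circ(\tilde W^+)^{1/2},\qquad \tilde C=\Gamma'(I+\Gamma\Gamma')^{-1},\qquad \Lambda=(C-\tilde C)(I+\Gamma\Gamma')^{1/2}.$$
Completing the square shows that the left side of (3.6) is
$$\|I-C\Gamma\|_2^2+\|C\|_2^2={\rm tr}\,\tilde H+\|\Lambda\|_2^2.$$
Since $\tilde H\ge H$, it follows that
$${\rm tr}(\tilde H-H)=O(\epsilon k),\qquad \|\Lambda\|_2^2=O(\epsilon k). \tag{3.7}$$
Let $q_1,q_2$ be the partial traces of $\tilde Q$, and let $q=q_1+q_2$. We have
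$$D^\circ S-F'\tilde QS=\Lambda\cdot(I+\Gamma\Gamma')^{-1/2}\tilde W^{1/2}S.$$
The second factor has squared Hilbert–Schmidt norm ${\rm tr}\,S'\tilde QS\le C_0^2kq$. Therefore
$$|{\rm av}_s(D^\circ S)-{\rm av}_s(F'\tilde QS)|=O(\sqrt{\epsilon q}). \tag{3.8}$$

*Step 4: conclusion.* By (3.7), $k^{-1}{\rm tr}\,\tilde H=\delta+O(\delta^2)$. Since $\Delta(\tilde W)\le\delta^2$, this gives
$$\sum_s\frac{|J_s|/k}{1+q_1v_{1s}+q_2v_{2s}}=\delta+O(\delta^2).$$
All the $v_{rs}$ are positive. So for small $\delta$, the number $q$ lies between two positive constant multiples of $1/\delta$.

Set $t=q_1/q$. By (3.4), (3.8) and the bound on $\Delta(\tilde W)$,
$$T_s(a)=\frac{q\tau_s(t)}{1+qv_s(t)}+O(\sqrt\delta)=\frac{\tau_s(t)}{v_s(t)}+O(\sqrt\delta).$$
Finally, $w(X)\ge{\rm tr}\,W\ge q$ and $M^{-1}\ge H$. By (3.7),
$$w(X)\,{\rm av}_sM^{-1}\ge q\big({\rm av}_s\tilde H-O(\epsilon)\big)\ge\frac1{v_s(t)}-O(\delta).$$
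A sufficiently small $\delta$ gives the lemma. ∎

## 4. Results for least favorable polytopes.

We now choose the polytope so that the coefficients in $J_1$ account for the bias and those in $J_2$ account for the variance. The first group is best estimated from the points in $I_1$, and the second from the points in $I_2$. A general linear estimator can do both. By Lemma 3.2, least squares must mix the two sets of points with the same $t$ for both groups.

For $\lambda,\mu>0$ and $0\le t\le1$ define
$$\varphi_1(t)=\frac{\lambda+\gamma}{\gamma}\cdot\frac{1+t\lambda\gamma}{1+t(2\lambda\gamma+\lambda^2)},\qquad
\varphi_2(t)=\frac{(1+\mu)(1+(1-t)\mu)}{1+(1-t)(2\mu+\mu^2)},$$
$$\varphi_3(t)=\frac1{1-t+t(1+\mu)^{-2}}.$$

**LEMMA 4.1.** Let $\lambda,\mu,K,\eta>0$. There are a convex polytope $X$ with nonempty interior, a matrix $\Theta$, and numbers $B_*,V_*>0$ with the following properties.

(i) Some estimator $a$ has $B(a)\le(1+\eta)B_*$ and $V(a)\le(1+\eta)V_*$.

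(ii) For every weighting $w$ with $B(a_w)\le KB_*$, there is a $t\in[0,1]$ such that
$$B(a_w)\ge(1-\eta)\varphi_1(t)B_*,\qquad V(a_w)\ge(1-\eta)\varphi_2(t)V_*,$$
$$w(X)\,{\rm tr}\,\Theta^2M(w)^{-1}\ge(1-\eta)\varphi_3(t)V_*^2.$$

*Proof.* Fix a large integer $\ell$, and let $k\to\infty$ through multiples of $\ell^4$. In Section 3 take $N=\ell^4k$ and $|J_1|=k/\ell^4$. Let $\chi_1=\chi_2=\chi$, where $\chi(y)=\max(-1,\min(1,\ell y))$, and let
$$\psi_{11}(y)=\lambda y+\chi(y),\qquad \psi_{12}=\psi_{21}=\chi,\qquad \psi_{22}=(1+\mu)\chi.$$
Put $\theta_j=1$ for $j\in J_1$ and $\theta_j=1/\ell$ otherwise, and set
$$B_*=\frac\gamma{\lambda+\gamma},\qquad V_*=\frac{\sqrt k}{\ell(1+\mu)}.$$
Constants in $O(\cdot)$ now depend only on $\lambda$ and $\mu$. For fixed $\ell$, each estimate below holds with high probability. Note that $Ez\chi(z)=\gamma+O(1/\ell)$ and $E\chi(z)^2=1+O(1/\ell)$.

To prove (i), define a $2N\times(k+1)$ matrix $U$ by $U_{i0}=1/(2N)$,
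$$U_{ij}=\frac{Z_{ij}}{N\,Ez\psi_{11}(z)}\ \text{ on }I_1\times J_1,\qquad U_{ij}=\frac{\chi(Z_{ij})}{N\tau_{22}}\ \text{ on }I_2\times J_2,$$
and $U_{ij}=0$ elsewhere. Write its rows as $u_i'$. Independence of the columns of $Z$ gives $E\,U'F=I$.

For unit vectors $y,\tilde y$, the number $y'U'F\tilde y$ is a sum of $2N$ independent terms, each of subexponential norm $O(1/N)$. Apply Bernstein's inequality to all pairs from a $1/4$-net of the unit sphere with at most $9^{k+1}$ points. This gives
$$\|U'F-I\|=O(\sqrt{k/N})=O(\ell^{-2}).$$
In particular $F$ has rank $k+1$, so $X$ has nonempty interior.

Let $a$ place the vector $(U'F)^{-1}u_i$ at $x_i$, adding the vectors if points coincide. Then (2.1) holds. Since
$$\|\Theta(U'F)^{-1}\Theta^{-1}\|\le1+O(1/\ell),$$
it suffices to bound $\max_{|y|=1}\sum_i|y'\Theta u_i|$ and $\sum_i|\Theta u_i|$.

For a unit vector $y\in R^{J_1}$, the quantity
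$$N^{-1}\sum_{i\in I_1}\Big|\sum_{j\in J_1}Z_{ij}y_j\Big|$$
has mean $\gamma$ and is $N^{-1/2}$-Lipschitz in $Z$. It is also a seminorm in $y$. Gaussian concentration on a $1/\ell$-net with at most $(3\ell)^{|J_1|}$ points bounds its maximum by $\gamma+O(1/\ell)$. The columns of $U$ outside $J_1$ contribute at most $\ell^{-1}\sqrt{2N}\|U\|=O(1/\ell)$. Hence
$$\max_{|y|=1}\sum_i|y'\Theta u_i|\le B_*+O(1/\ell).$$
Treating column $0$, the columns in $J_1$ and the columns in $J_2$ separately, we also get
$$\sum_i|\Theta u_i|\le\frac1\ell+O\big(\sqrt{|J_1|}\big)+\frac{\sqrt k}{\ell\tau_{22}}=(1+O(1/\ell))V_*.$$
This proves (i) for large $\ell$.

To prove (ii), recall that $|g_j|\le1$. Every weighting therefore satisfies
$$B(a_w)\ge T_1(a_w),\qquad V(a_w)\ge\ell^{-1}|J_2|^{1/2}\,T_2(a_w),$$
the second by Cauchy–Schwarz in $j$. Also
$${\rm tr}\,\Theta^2M(w)^{-1}\ge\ell^{-2}|J_2|\,{\rm av}_2M(w)^{-1}.$$
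Since $B_I\le\ell B$, we may apply Lemma 3.2 with bound $\ell KB_*$ and tolerance $1/\ell$. Up to errors $O(1/\ell)$, uniformly in $t$,
$$\tau_1(t)=1+t\lambda\gamma,\qquad v_1(t)=1+t(2\lambda\gamma+\lambda^2),$$
$$\tau_2(t)=1+(1-t)\mu,\qquad v_2(t)=1+(1-t)(2\mu+\mu^2).$$
Substitution gives the three inequalities in (ii) with factors $1-O(1/\ell)$. Choose $\ell$ large, then $k$ large, and then any $Z$ for which all these estimates hold. ∎

We can now find the worst cases. Given $0<\alpha\le1$, apply Lemma 4.1 with $K=\sqrt{2/\alpha}$, and take
$$c^2=\alpha/B_*^2,\qquad \rho=(1-\alpha)/V_*^2.$$
Then $R_{\rm lin}\le(1+\eta)^2$. A weighting not covered by (ii) has risk greater than 2. Letting $\eta\to0$, we obtain
$$\sup\frac{R_{\rm wls}}{R_{\rm lin}}\ge\min\Big\{2,\ \min_t\,[\alpha\varphi_1(t)^2+(1-\alpha)\varphi_2(t)^2]\Big\}, \tag{4.1}$$
$$\sup\frac{R_{\rm ols}}{R_{\rm lin}}\ge\min\Big\{2,\ \min_t\,[\alpha\varphi_1(t)^2+(1-\alpha)\varphi_3(t)]\Big\}. \tag{4.2}$$

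If $0<b_1<b_2$, the function $(1+b_1t)/(1+b_2t)$ is positive and convex on $[0,1]$, with negative derivative. So $\varphi_1^2$ is convex with negative derivative, and $\varphi_2^2$ is convex with positive derivative. Direct substitution gives, for $\lambda,\mu\ge1$,
$$\varphi_1(\lambda^{-2})=\tfrac12(1+\lambda/\gamma),\qquad \varphi_2(1-\mu^{-2})=\tfrac12(1+\mu). \tag{4.3}$$

First take $\alpha=\lambda=1$, so that $\rho=0$. The minimum over $t$ in (4.2) is $\varphi_1(1)^2=\kappa_0$.

Next take $t_0=\pi/(\pi+2)$, $\lambda=t_0^{-1/2}$ and $\mu=(1-t_0)^{-1/2}$. By (4.3),
$$\varphi_1(t_0)^2=\varphi_2(t_0)^2=\kappa_1.$$
The two derivatives have opposite signs, so some $\alpha\in(0,1)$ makes $t_0$ a stationary point of the bracket in (4.1). By convexity, the minimum of that bracket is $\kappa_1$.

Finally take $t_0=1-1/\kappa_2$ and $\lambda=t_0^{-1/2}$. By (1.3) and (4.3),
$$\varphi_1(t_0)^2=1/(1-t_0)=\kappa_2.$$
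Choose $\alpha\in(0,1)$ so that $t_0$ is a stationary point of the convex function
$$\alpha\varphi_1(t)^2+(1-\alpha)/(1-t).$$
The minimum of this function is then $\kappa_2$. As $\mu\to\infty$, the continuous functions $\varphi_3$ increase to $1/(1-t)$. By compactness of $[0,1]$, the minimum over $t$ in (4.2) increases to $\kappa_2$.

All three constants are less than 2. Together with Theorem 2.2, this establishes the main result.

**THEOREM 4.1.** Over all $k$, $X$, $\Theta$, $c$ and $\rho>0$, the supremum of $R_{\rm ols}/R_{\rm lin}$ is $\kappa_2$, and the supremum of $R_{\rm wls}/R_{\rm lin}$ is $\kappa_1$. Over all problems with $\rho=0$, both suprema equal $\kappa_0$. These values are unchanged if $X$ is required to be a convex polytope.

**REMARK.** One may also require $\Theta=I$. Multiplying the $j$-th coordinate of $X$ by $\theta_0/\theta_j$ makes all the weights in the loss equal, and it preserves the three risks.

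## 5. Additional results.

**Case 1. Extreme points and other models.** Theorem 2.1 of Li and Notz shows that $R_{\rm lin}$ is unchanged if designs are confined to the extreme points of the convex hull of $X$. Our Theorem 2.1 preserves supports. So Theorem 2.2 remains true when least squares is confined to those points.

The proof of our Theorem 2.1 uses neither the form of $f$ nor the fact that $\Theta$ is diagonal. Theorem 2.2 therefore also holds for any linearly independent regression functions, such as polynomials, and any positive definite quadratic loss.

**Case 2. A design from a classical criterion.** The design in Theorem 2.1 is built from a good linear estimator. A slightly weaker guarantee needs no such input. Put
$$\Psi(\xi)=c^2\lambda_{\max}\big(\Theta M(\xi)^{-1}\Theta\big)+\rho\,{\rm tr}\big(\Theta M(\xi)^{-1}\Theta\big).$$
This is a convex compound of the $E$- and $A$-criteria. By Cauchy–Schwarz, it bounds the maximum risk of ordinary least squares under $\xi$.

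In the proof of Theorem 2.1 we have
$$u'\Theta M(\xi)^{-1}\Theta u=\int(u'Ph)^2d\xi\le\int(u'h)^2d\xi.$$
So (2.3) with $t=\pi/(\pi+2)$ gives
$$R_{\rm lin}\le\inf_\xi\Psi(\xi)\le(1+\pi/2)R_{\rm lin}.$$

**Case 3. A variable bound on the contamination.** Suppose that $|g|\le c$ is replaced by $|g|\le c\phi$ for a given function $\phi$, in the manner of Marcus and Sacks. Then $R_{\rm ols}/R_{\rm lin}$ has no universal bound, even for $\phi$ bounded above and bounded away from zero.

To see this, take the polytope of Lemma 4.1 with $\lambda=1$. Choose $p(\cdot)$ measurable, with $p(x_i)$ the $i$-th unit vector for $i\in I_1$. This is possible because these points are almost surely distinct. For $0<\omega<1$ put
$$\phi(x)=\omega+\sum_{i\in I_2}p_i(x),\qquad c=\frac1{\omega B_*},\qquad \rho=V_*^{-2}.$$
The columns of $U$ in $J_1$ are supported on $I_1$, where $\phi(x_i)=\omega$. The estimator of Lemma 4.1(i) therefore has maximum bias at most $c(\omega B_*+O(1/\ell))$. Hence $R_{\rm lin}\le3$ for large $\ell$.

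Fix $R>0$, and suppose a design $\xi$ gives ordinary least squares a maximum risk of at most $R$. Since $\phi\ge\omega$, we have $B(a_\xi)\le\sqrt R\,B_*$. Apply Lemma 3.2 with the same $\psi_{rs}$, but with $\chi_1=0$ and $\chi_2=\chi$. Then $|g_j|\le\phi$, and
$$\tau_1(t)/v_1(t)\ge(1-t)/4-O(1/\ell).$$
Since $B_*<1$, for large $\ell$ and $k$ the risk is at least
$$\min_t\Big[\frac{(1-t)^2}{16\omega^2}+\varphi_3(t)\Big]-1.$$
This exceeds $R$ if $\omega$ was chosen small and $\mu$ large. So no such design exists, and $R_{\rm ols}/R_{\rm lin}\ge R/3$.

## 6. General remark.

Like Li and Notz, we have used approximate designs and compared only linear estimators. The examples in Section 4 have large dimension, and we have not determined the best constants for a fixed $k$. The guarantees also depend on choosing the design for least squares. They do not apply to an arbitrary design that happens to be good for some other estimator.
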